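# Sparse and low-rank approximation at short correlation length: a superpolynomial gap for lognormal diffusion in Karhunen–Loève variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the diffusion equation on a bounded convex domain in dimension $d\ge2$. The coefficient is the exponential of a Matérn field with fixed, arbitrary variance and smoothness and small correlation length $\lambda$, so that about $J=\lambda^{-d}$ parameters have comparable influence. We show that for each $\delta>0$, in every Gaussian series expansion of the field, canonical tensor rank $CJ^{1+\delta}\varepsilon^{-\gamma}$ suffices for root mean square error $\varepsilon$ in $H^1_0$. Here $C$ and $\gamma$ may depend on $\delta$, but not on $\lambda$ or $\varepsilon$, and no exponent of $J$ below one is possible. In the Karhunen–Loève variables, by contrast, polynomial chaos needs at least $J^{c\sqrt{\log(1/\varepsilon)}}$ terms for each fixed small $\varepsilon$ and all sufficiently small $\lambda$. The upper bound rests on the decay of mixed derivatives of all orders along minimal spanning trees.

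*Keywords.* parametric elliptic PDEs, lognormal coefficients, low-rank tensors, polynomial chaos, stochastic homogenization

*Mathematics Subject Classification.* 41A46, 41A63, 35B27, 35R60, 65N15

## 1. Introduction

The solution of a differential equation with a random coefficient is a function of the scalar variables in a series expansion of that coefficient. Such functions are commonly approximated by sparse polynomial expansions or by low-rank tensors. For problems with infinitely many parameters, the known rank bounds are mostly deduced from sparsity in the same variables. Bounds of this kind cannot show that tensors do better.

We compare the two approaches for the problem
$$-\nabla\cdot(a\nabla u)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,\qquad a(x)=\exp\bigl(\sigma g(x/\lambda)\bigr).\tag{1.1}$$
Throughout, $D\subset\mathbb R^d$ is bounded, open and convex, $d\ge2$, $\sigma>0$ and $0<\lambda\le1$. We write $V=H^1_0(D)$ with $\|v\|_V=\|\nabla v\|_{L_2}$, and normalize $\|f\|_{V'}=1$. The field $g$ is centered, stationary and Gaussian, with covariance $\kappa$ and $\kappa(0)=1$. The main example is the Matérn field of smoothness $\eta>0$, for which $\hat\kappa(\omega)$ is a multiple of $(1+|\omega|^2)^{-\eta-d/2}$.

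An *expansion* of the field is a representation
$$g(x/\lambda)=\sum_{j\ge1}y_j\theta_j(x),\qquad \sum_{j\ge1}\theta_j(x)\theta_j(x')=\kappa\bigl((x-x')/\lambda\bigr),\qquad x,x'\in D,\tag{1.2}$$
with independent standard Gaussian variables $y_j$. It makes $u$ an element of $\mathcal V=L_2(\mathbb R^{\mathbb N};V)$, taken with the Gaussian product measure. The usual choice is the Karhunen–Loève expansion, in which the $\theta_j$ are orthogonal eigenfunctions of the covariance operator on $D$. Its eigenvalues begin to decay only after a plateau of length proportional to
$$J=\lambda^{-d}.$$

Bachmayr and Yang [7] identified this plateau as a weak point of sparse expansions. They proposed a hybrid format, with a low-rank tensor for the *dominant* variables and sparse polynomials for the remaining *tail*. They analyzed an adaptive solver for affine coefficients and left the approximability of solutions in this format open.

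We address the question behind their proposal: can tensor ranks be polynomial in $J$ and in the inverse accuracy where sparse expansions in the same variables are not? The lognormal model is a natural setting for it. In a uniformly elliptic affine model, $J$ trigonometric terms of equal size have total variance $O(1/J)$, whereas (1.1) keeps the variance fixed. Our results for Matérn fields are as follows.

1. For all $\sigma,\eta,\delta>0$ there are $C,\gamma$, independent of $\lambda$ and $\varepsilon$, such that in every expansion, canonical rank $CJ^{1+\delta}\varepsilon^{-\gamma}$ suffices for error $\varepsilon$ in $\mathcal V$ (Theorem 10). The same bound then holds for hierarchical ranks on every dimension tree. Any given $\gamma>\max\{2,d/\eta\}$ is admissible if $\sigma$ is small enough, depending on $\gamma$ and $\delta$.
2. For fixed $f$, fixed small $\varepsilon$ and sufficiently small $\lambda$, every polynomial approximation of accuracy $\varepsilon$ in the Karhunen–Loève variables has at least $J^{c\sqrt{\log(1/\varepsilon)}}$ Hermite terms. The same holds for the tail of a hybrid approximation with at most $J^{1-\delta}$ dominant Karhunen–Loève variables. In this regime the rank is at least $J^{1-\delta}$ (Theorem 15).

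### 1.1. Decay of mixed derivatives

We first prove sparsity in spatially localized variables. We then rewrite the sparse approximation as a short sum of exponentials, which have rank one in every expansion.

The difficulty lies in the first step. The coefficient is not uniformly elliptic, and the interaction of two correlation cells decays only like the nonintegrable power $-d$ of their distance. Theorem 7 bounds a mixed derivative with respect to the coefficient in $k$ cells by
$$C^k\prod_e(1+|e|)^{-\beta}$$
times a local energy norm. Here $e$ runs over the edges of a minimal spanning tree of the cells, $\beta<d$ is arbitrary, and the bound is in the sense of moments. It holds for every variance. To prove it, we surround clusters of cells by annuli and make the coupling across each annulus a complex variable. The Schwarz lemma then gives a small factor for each annulus.

### 1.2. Relation to existing works

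For fixed $\lambda$, algebraic convergence of Hermite expansions is proved in [5, 14]. The influence of the parametrization is studied in [5, 6], where localized expansions of Matérn fields give every rate below $\eta/d$. The constants in these arguments are products over the variables and grow exponentially in $J$. For $\eta\le d/2$ and small variance, Theorem 9 gives the same rates with an almost linear dependence on $J$.

Sparse and low-rank approximations are compared for affine coefficients in [3, 4], and tensor approximations are derived from weighted sparsity in [16, 21]. Tensor methods for lognormal problems are developed in [12, 15], and [12] includes experiments on the correlation length. We know of no published separation of the kind described above.

In stochastic homogenization, moment bounds for the interaction of two cells are due to Marahrens and Otto [20]. Expansions to all orders are studied for uniformly elliptic coefficients in [9, 13], and a quantitative theory for lognormal coefficients is given in [10]. We need only the qualitative results on correctors in [8], the compactness method of Avellaneda and Lin [2], and Tartar's oscillating test functions (see [19]). Controlling an orthogonal expansion by families of annuli is an idea of Garban, Pete and Schramm [17]. Decoupling parameters and tree decay come from cluster expansions [18, Ch. 18].

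### 1.3. Outline

Section 2 collects preliminaries. Section 3 proves the decay of mixed derivatives, and Section 4 derives the sparsity and rank bounds. The lower bounds are proved in Section 5.

## 2. Lognormal problems with short correlation length

We write $\langle x\rangle=1+|x|$, $Q_z=z+[-\frac12,\frac12)^d$ and $Q_Z=\bigcup_{z\in Z}Q_z$. Balls $B(z,r)$ are open, and $B_r=B(0,r)$. The $L_p$ norm of a random variable is $\|\cdot\|_p$. Constants may depend on $D$, $g$, $\sigma$ and the exponents involved, but never on $\lambda$. Dependence on $f$ is indicated.

### 2.1. Localized expansions

**Assumption 1.** The stationary field $g$ has a representation
$$g=\sum_{(n,m)\in\mathcal I}\xi_{n,m}\,\psi_m(\cdot-n),\qquad \mathcal I=\mathbb Z^d\times\mathbb N,$$
with independent standard Gaussian $\xi_{n,m}$ and continuous $\psi_m$, such that for some $\alpha>0$ and every $K$,
$$\sum_m m^\alpha|\psi_m(x)|\le C_K\langle x\rangle^{-K}.\tag{2.1}$$

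**Lemma 1.** *The Matérn field satisfies Assumption 1 for every $\alpha<\eta/d$.*

*Proof.* Let $s=\eta+d/2$ and $\hat G=\hat\kappa^{1/2}$. A smooth dyadic partition in frequency gives $G=\sum_{i\ge0}G_i$ with $|\nabla^NG_i(x)|\le C_{N,K}2^{i(d-s+N)}\langle2^ix\rangle^{-K}$ for all $N$ and $K$.

Let $(\varphi_m)$ be an orthonormal multiwavelet basis of $L_2(Q_0)$ with $N>s$ vanishing moments [1], ordered by level. On level $\ell$, each dyadic cube of side $2^{-\ell}$ supports a bounded number of basis functions, each bounded by $C2^{\ell d/2}$. Put $\psi_m=G*\varphi_m$. Parseval's identity shows that the resulting field has covariance $\kappa$. Estimating directly for $i\ge\ell$ and by Taylor's formula for $i<\ell$, we obtain
$$\sum_{m\text{ on level }\ell}|G_i*\varphi_m(x)|\le C_K2^{\ell d/2}2^{-is}\min\{1,2^{(i-\ell)N}\}\langle x\rangle^{-K}.$$
The sum over $i$ is at most $C_K2^{-\ell\eta}\langle x\rangle^{-K}$, and $m\le C2^{\ell d}$ on level $\ell$. ∎

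Assumption 1 is in force from now on. It implies that $\kappa$ decays faster than any power, so $g$ is ergodic. The variables $Y_n=\sup_m m^{-\alpha/2}|\xi_{n,m}|$ are independent and identically distributed, with all exponential moments finite, and
$$\sum_m|\xi_{n,m}\psi_m(x-n)|\le C_KY_n\langle x-n\rangle^{-K}.\tag{2.2}$$
Almost surely the series for $g$ converges locally uniformly, and $\sup_{Q_z}|g|$ has all exponential moments. If $E$ is covered by $N$ unit cubes, summation over the cubes and Jensen's inequality give
$$\mathbb E\exp\bigl(p\|g\|_{L_\infty(E)}\bigr)\le C_{p,\delta}N^\delta\qquad\text{for all }p,\delta>0.\tag{2.3}$$

### 2.2. Rescaling and Hermite expansions

We identify $V$ with $H^1_0(U)$, where $U=D/\lambda$, by the isometry $v\mapsto\lambda^{(d-2)/2}v(\lambda\,\cdot)$, and extend functions by zero. The coefficient becomes $a=e^b$ with $b=\sigma g$. The set $\mathcal Z=\{z\in\mathbb Z^d:Q_z\cap U\ne\emptyset\}$ has at most $CJ$ elements. For measurable $E$, put
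$$(v,w)_E=\int_Ea\nabla v\cdot\nabla\bar w,\qquad |v|_E^2=(v,v)_E.$$
With $a_{\min}=\inf_Ua$, we have
$$\|v\|_V^2\le a_{\min}^{-1}|v|_U^2,\qquad |u|_U^2\le a_{\min}^{-1},\qquad \|a_{\min}^{-1}\|_p\le C_{p,\delta}J^\delta.\tag{2.4}$$

If $h$ is complex with $\|h\|_{L_\infty}\le1/3$, then $|e^h-1|<1/2$. By the Lax–Milgram lemma, the solution $u(b+h)$ for the coefficient $e^{b+h}$ exists, is holomorphic in $h$, and satisfies $|u(b+h)|_U\le2|u|_U$.

Let $u=\sum_\nu u_\nu H_\nu(\xi)$ be the expansion in orthonormal Hermite polynomials, indexed by finitely supported $\nu\in\mathbb N_0^{\mathcal I}$. Let $t_\mu=\partial_\xi^\mu u/\mu!$, which is a random element of $V$. Gaussian integration by parts gives, as in [5, Sec. 3],
$$\mu!^2\,\mathbb E\|t_\mu\|_V^2=\sum_{\nu\ge\mu}\frac{\nu!}{(\nu-\mu)!}\|u_\nu\|_V^2.\tag{2.5}$$
The next lemma is a simple case of the weighted estimates of [5].

**Lemma 2.** *There is $c_\sigma>0$ such that $\sum_\nu(1+c_\sigma)^{\#\operatorname{supp}\nu}\|u_\nu\|_V^2\le4\,\mathbb Ea_{\min}^{-2}$.*

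*Proof.* Choose $c_\sigma$ with $\sigma\sqrt{c_\sigma}\sum_{n,m}|\psi_m(\cdot-n)|\le1/3$. Let $h=\sigma\sqrt{c_\sigma}\sum w_{n,m}\psi_m(\cdot-n)$ be a finite sum with $w_{n,m}$ on the unit circle. Parseval's identity in $w$, applied to $u(b+h)$, yields $\sum_\mu c_\sigma^{|\mu|}|t_\mu|_U^2\le4|u|_U^2$. Keep the terms with $\mu\in\{0,1\}^{\mathcal I}$. By (2.4) and (2.5), they give $\sum_\nu\prod_j(1+c_\sigma\nu_j)\|u_\nu\|_V^2\le4\,\mathbb Ea_{\min}^{-2}$. ∎

### 2.3. Spanning trees

Lemma 2 limits how many variables interact. To describe where they are located, we define for finite nonempty $Z\subset\mathbb Z^d$
$$\tau(Z)=\min_T\prod_{\{z,z'\}\in T}\langle z-z'\rangle,\qquad \tau_*(Z)=\bigl(1+\operatorname{dist}(Z,\mathcal Z)\bigr)\tau(Z),$$
where $T$ ranges over the spanning trees of $Z$.

**Lemma 3.** (i) *For $p>d$ and $z\in\mathbb Z^d$,*
$$\sum_{Z\ni z,\ \#Z=k}\tau(Z)^{-p}\le C^k,\qquad\sum_{\#Z=k}\tau_*(Z)^{-p}\le C^kJ.$$
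(ii) *There is $K_0=K_0(d)$ such that for all $n_1,\dots,n_k\in\mathbb Z^d$ and $z_1,\dots,z_k\in\mathcal Z$, with repetitions allowed,*
$$\tau_*(\{n_1,\dots,n_k\})\le\tau(\{z_1,\dots,z_k\})\prod_l\langle z_l-n_l\rangle^{K_0}.$$

*Proof.* (i) A spanning tree rooted at $z$ is determined by one of at most $4^k$ rooted plane trees together with its edge vectors. Summing over these gives the first bound. For the second, sum also over a closest pair of points of $\mathcal Z$ and $Z$.

(ii) Adjacent edges of a minimizing tree form angles of at least $\pi/3$, since otherwise an exchange would improve the tree. Its degrees are therefore bounded in terms of $d$. Choose one label $l$ for each point of $\{z_1,\dots,z_k\}$, join these labels as in a minimizing tree, and connect labels with equal $z_l$ by a path. This gives a tree of bounded degree on $\{1,\dots,k\}$. Along its edges use $\langle n_l-n_{l'}\rangle\le\langle n_l-z_l\rangle\langle z_l-z_{l'}\rangle\langle z_{l'}-n_{l'}\rangle$. The distance factor is at most $\langle z_1-n_1\rangle$. ∎

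## 3. Decay of mixed derivatives

In this section functions are complex-valued, and orthogonality refers to $(\cdot,\cdot)_U$.

### 3.1. Decoupling across annuli

Let $V(E)$ be the space of $v\in V$ with $\nabla v=0$ almost everywhere outside $E$. For an annulus $A=B^+\setminus B^-$ between concentric balls, define
$$V_A^{\rm in}=V(B^+)\ominus V(A),\qquad V_A^{\rm out}=V(\mathbb R^d\setminus B^-)\ominus V(A).$$
The *coupling constant* $\mathfrak c(A)\in[0,1]$ is the smallest number such that
$$|(v,w)_A|\le\mathfrak c(A)\,|v|_A|w|_A\qquad\text{for }v\in V_A^{\rm in},\ w\in V_A^{\rm out}.\tag{3.1}$$
It depends on $a$ only through $a|_A$. By orthogonality, (3.1) extends to all $w\in V(\mathbb R^d\setminus B^-)$.

Let $\chi$ be a smooth cutoff supported in $B^+$ and equal to one on $B^-$. Define $P_Av$ as $\chi v$ minus its orthogonal projection onto $V(A)$. Then $P_A$ is the bounded projection onto $V_A^{\rm in}$ along $V(\mathbb R^d\setminus B^-)$. It is local in the following sense:
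$$\nabla v=0\text{ on }A\quad\Longrightarrow\quad\nabla P_Av=0\text{ on }A.\tag{3.2}$$
Indeed, $A$ is connected, so such a $v$ equals a constant $v_0$ on $A$. If $v_0\ne0$, then $B^+\subset U$ by convexity. In either case $\chi(v-v_0)$ lies in $V(B^-)\subset V_A^{\rm in}$ and has gradient $\nabla v$ on $B^-$, so it equals $P_Av$.

**Lemma 4.** *Let $Z=\{z_1,\dots,z_k\}\subset\mathbb Z^d$, with repetitions allowed. Let $h_l$ vanish outside $Q_{z_l}$, with $\sum_l|h_l|\le1/3$ pointwise. Let $(A_i)_{i\in I}$ be finitely many disjoint annuli that do not meet $Q_Z$, each with points of $Z$ on both sides, and with $\mathfrak c(A_i)\le\vartheta$ for some $\vartheta\in(0,1/2]$. If $I(z,z')$ indexes the annuli separating $z$ from $z'$, then*
$$\bigl|D^ku(b)[h_1,\dots,h_k]\bigr|_U\le\sum_{z,z'\in Z}(2\vartheta)^{2\#I-\#I(z,z')}\,|u|_{Q_z}.$$

*Proof.* Write $P_i=P_{A_i}$ and $P_i'=\mathrm{Id}-P_i$. For complex $|s_l|\le1$ and $|\zeta_i|\le1/(2\vartheta)$, put $h=\sum_ls_lh_l$ and
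$$\begin{aligned}\mathcal B_{\zeta,h}(v,w)={}&\int_{U\setminus\bigcup_iA_i}ae^h\nabla v\cdot\nabla\bar w+\sum_i\bigl[(P_iv,P_iw)_{A_i}+(P_i'v,P_i'w)_{A_i}\bigr]\\&+\sum_i\zeta_i\bigl[(P_iv,P_i'w)_{A_i}+(P_i'v,P_iw)_{A_i}\bigr].\end{aligned}$$
For $\zeta=\mathbf 1$ this is the form with coefficient $ae^h$. Let $\|v\|_0^2=\mathcal B_{0,0}(v,v)$. By (3.1) and the Cauchy–Schwarz inequality,
$$|\mathcal B_{\zeta,h}(v,w)-\mathcal B_{0,0}(v,w)|\le\tfrac12\|v\|_0\|w\|_0.$$
Thus $\|\cdot\|_0$ is an equivalent norm on $V$, and for $z\in Z$ the problem
$$\mathcal B_{\zeta,h}(v_z,w)=-\int_{Q_z}a(e^h-1)\nabla u\cdot\nabla\bar w\qquad(w\in V)$$
has a unique solution. It is holomorphic in $(\zeta,s)$ and satisfies $\|v_z\|_0\le|u|_{Q_z}$. Define
$$G_{z,z'}=1_{Q_{z'}}\sqrt a\,(e^h-1)\bigl(1_{Q_z}\nabla u+\nabla v_z\bigr),\qquad F_{z,z'}(\zeta)=\partial_{s_1}\cdots\partial_{s_k}G_{z,z'}\big|_{s=0}.$$
Then $\|G_{z,z'}\|_{L_2}\le|u|_{Q_z}$, and Cauchy's estimate gives the same bound for $F_{z,z'}$. At $\zeta=\mathbf 1$ we have $\sum_zv_z=u(b+h)-u$, and therefore $(u(b+h)-u,w)_U=-\sum_{z,z'}\int G_{z,z'}\cdot\sqrt a\,\nabla\bar w$. Hence
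$$\bigl|D^ku(b)[h_1,\dots,h_k]\bigr|_U\le\sum_{z,z'}\|F_{z,z'}(\mathbf 1)\|_{L_2}.$$

Fix $i$. Every other annulus, and every cell of $Z$, lies on one side of $A_i$. By (3.2), the off-diagonal blocks of $\mathcal B_{\zeta,h}$ in the decomposition $V=P_iV\oplus P_i'V$ are exactly $\zeta_i(\cdot,\cdot)_{A_i}$. The diagonal blocks do not involve $\zeta_i$, and each involves $h$ only on its own side. The right-hand side for $v_z$ vanishes on the block opposite to $z$. This has two consequences.

- At $\zeta_i=0$, the gradient of $v_z$ vanishes on the side opposite to $z$, and $v_z$ does not depend on $h$ there.
- Replacing $\zeta_i$ by $-\zeta_i$ changes only the sign of the component of $v_z$ opposite to $z$.

If $A_i$ separates $z$ from $z'$, the first fact gives $F_{z,z'}=0$ at $\zeta_i=0$. Otherwise $G_{z,z'}$ at $\zeta_i=0$ is independent of some $s_l$, because $Z$ has a point on the other side. So again $F_{z,z'}=0$ at $\zeta_i=0$. In this case $F_{z,z'}$ is also even in $\zeta_i$, and the zero is of order at least two.

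Divide $F_{z,z'}$ by the corresponding monomial in $\zeta$, which has degree $2\#I-\#I(z,z')$. The maximum principle on the polydisc of radius $1/(2\vartheta)$ completes the proof. ∎

### 3.2. Coupling constants of large annuli

Let $\mathfrak c_t(A;b)$ be the supremum of $\mathfrak c(A)$ over all bounded convex domains $U$ and all coefficients $e^{b+h}$ with $h$ real and $\|h\|_{L_\infty}\le t$. It is lower semicontinuous in $b|_A\in L_\infty(A)$, hence measurable. For a fixed ratio $R$, write
$$A(z,r)=B(z,Rr)\setminus B(z,r),\qquad\hat A(z,r)=B(z,2Rr)\setminus B(z,r/2).$$

In this subsection $p=d+1$ and $p_\pm=2p/(p\mp1)$. The exponents $p_\pm$ are conjugate, and $W^{1,p_-}$ embeds compactly into $L_{p_+}$ on bounded Lipschitz domains.

We use the following result [8, Lemmas 1 and 2]. Let $a>0$ be stationary and ergodic with $\mathbb E(a^p+a^{-p})<\infty$. There is a constant elliptic matrix $\bar a$, with ellipticity bounds depending only on $d$ and this moment, and for each coordinate vector $e$ a random function $\phi_e$, such that:

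- $\nabla\phi_e$ is stationary and $\mathbb E\,a|\nabla\phi_e|^2<\infty$;
- $a(e+\nabla\phi_e)$ is divergence-free with mean $\bar ae$;
- almost surely, $r^{-1}\phi_e(r\,\cdot)$ minus its average over $B_1$ tends to zero in $L_{p_+}(B_1)$ as $r\to\infty$.

**Lemma 5.** *For $\sigma\ge0$ there are $C_*$ and $R_0$, depending only on $d$ and $\sigma$, such that for every $R\ge R_0$,*
$$\mathbb P\bigl(\mathfrak c_{2/r}(A(0,r);\sigma g)>C_*R^{-d/2}\bigr)\to0\qquad\text{as }r\to\infty.$$
*With the constants belonging to $\sigma=0$, the same holds as $(r,\sigma)\to(\infty,0)$.*

*Proof.* Let $r_i\to\infty$, and let either $\sigma_i=\sigma$ or $\sigma_i\to0$. We dilate the annulus to $A=B_R\setminus B_1$. Consider arbitrary bounded convex domains $U_i$ and coefficients $a_i=\exp(\sigma_ig(r_i\,\cdot)+h_i)$ with $\|h_i\|_{L_\infty}\to0$. It suffices to show that almost surely, for all such choices, the upper limit of the coupling constants is at most $CR^{-d/2}$. Constants $C$ in this proof do not depend on $R$.

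By the ergodic theorem, the averages of $a_i^{\pm p}$ over any fixed ball $B_\rho$ are eventually at most $C$. Hölder's inequality gives
$$\int_Ea|v|^2\le\|a\|_{L_p(E)}\|v\|^2_{L_{p_+}(E)},\qquad\|\nabla v\|^2_{L_{p_-}(E)}+\|a\nabla v\|^2_{L_{p_-}(E)}\le\bigl(\|a^{-1}\|_{L_p(E)}+\|a\|_{L_p(E)}\bigr)|v|_E^2.\tag{3.3}$$

*Step 1: reduction to harmonic functions.* Fix a large $i$ and omit it from the notation. Let $E=B_4\setminus B_1$, and let $\chi$ be a cutoff supported in $B_2$ and equal to one on $B_1$. Put $Kv=\chi(v-v_E)$, where $v_E$ is the average over $E$ if $B_2\subset U$, and $v_E=0$ otherwise. In the second case $v$ vanishes on a fixed proportion of $E$, by convexity. Thus $Kv\in V(B_2)$ and $\nabla Kv=\nabla v$ on $B_1$. By (3.3) and the Sobolev–Poincaré inequality, $|Kv|_E\le C|v|_E$.

Let $v\in V_A^{\rm in}$ and $w\in V_A^{\rm out}$. Since $v-Kv\in V(A)$,
$$|(v,w)_A|=|(Kv,w)_A|\le C|v|_A|w|_{B_2}.$$
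Write $w=w'+w''$ with $w'\perp V(B_R)$ and $w''\in V(B_R)$. Then $|w'|_{B_R}\le|w|_A$. Moreover $w''\perp V(A)$ and $w''+Kw'\in V(A)$, so $|w''|_U\le|Kw'|_U\le C|w'|_{B_4}$. Hence $|w|_{B_2}\le C|w'|_{B_4}$. It remains to prove that
$$\limsup_i|w_i|_{B_4}\le CR^{-d/2}\tag{3.4}$$
whenever $w_i\in H^1_0(U_i)$ satisfies $w_i\perp V(B_R)$ and $|w_i|_{B_R}\le1$, with respect to $a_i$.

*Step 2: passage to the limit.* We pass to subsequences freely, and may assume that $U_i$ meets $B_R$. The closures of $U_i\cap B_R$ converge in the Hausdorff metric to a convex set with interior $W$, possibly empty. Compact subsets of $W$ eventually lie in $U_i$.

If $W=B_R$, let $m_i$ be the average of $w_i$ over $B_R$. Otherwise the $w_i$ eventually vanish on a fixed ball in $B_R$, and we put $m_i=0$. By (3.3), $w_i-m_i\to w$ weakly in $W^{1,p_-}(B_R)$ and strongly in $L_{p_+}(B_R)$, with $w=0$ almost everywhere on $B_R\setminus W$. Also $F_i=a_i\nabla w_i\rightharpoonup F$ in $L_{p_-}$, and $F$ is divergence-free in $W$. For smooth vector fields $\Psi$ supported in $B_R$ we have $|\int\nabla w_i\cdot\Psi|^2\le\int a_i^{-1}|\Psi|^2$. The ergodic theorem therefore gives $\|\nabla w\|_{L_2(B_R)}\le C$.

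If $\sigma_i\to0$, then $\|F_i-\nabla w_i\|_{L_1}\le\|a_i^{1/2}-a_i^{-1/2}\|_{L_2}\to0$, so $F=\nabla w$.

If $\sigma_i=\sigma$, put $a_i^0=e^{\sigma g(r_i\cdot)}$ and $\phi_i(x)=e\cdot x+r_i^{-1}\phi_e(r_ix)$, adjusted by constants so that $\phi_i\to e\cdot x$ in $L_{p_+}(B_R)$. By the ergodic theorem, the $\phi_i$ have bounded energy and $a_i^0\nabla\phi_i\rightharpoonup\bar ae$ in $L_{p_-}$. Since $a_i/a_i^0\to1$ uniformly, for $\varphi\in C_c^\infty(W)$ we have
$$-\int\phi_iF_i\cdot\nabla\varphi=\int\varphi\,a_i\nabla w_i\cdot\nabla\phi_i=-\int(w_i-m_i)\,a_i^0\nabla\phi_i\cdot\nabla\varphi+o(1).$$
In the limit, $\int\varphi\,F\cdot e=\int\varphi\,\nabla w\cdot\bar ae$. In both cases, therefore, $w$ solves an elliptic equation with constant coefficients in $W$.

*Step 3: regularity of the limit.* For $R\ge R_0$, the gradient estimate for convex domains gives
$$\|\nabla w\|_{L_\infty(B_6)}\le CR^{-d/2}\|\nabla w\|_{L_2(B_R)}\le CR^{-d/2}.$$
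We recall its proof, after a linear change of variables to the Laplacian on the unit ball. If $B_{1/4}\subset W$, it is the mean value property. Otherwise Poincaré's inequality and the subharmonicity of $|w|$ bound $w$ on $B_{3/4}$. Comparison in a supporting half-ball then gives linear decay at boundary points, and the interior gradient estimate applies.

Finally, Caccioppoli's inequality gives $|w_i|_{B_4}^2\le C\int_{B_5}a_i|w_i-c_i|^2$. If $B_5\subset U_i$ along the subsequence, we take $c_i=m_i+w(0)$. Otherwise we take $c_i=0$; in this case $m_i=0$ and $w$ has a zero in $\overline{B_5}$. Now (3.3) and the strong convergence imply (3.4). ∎

**Lemma 6.** *Let $C_*$ and $R\ge R_0$ be as in Lemma 5, and let $q_0>0$. There is $r_0\ge\sqrt d$ with the following property. For every finite family $A_i=A(z_i,r_i)$, $i\in I$, with $z_i\in\mathbb Z^d$, $r_i\ge r_0$ and disjoint enlargements $\hat A_i=\hat A(z_i,r_i)$,*
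$$\mathbb P\bigl(\mathfrak c_0(A_i;\sigma g)>C_*R^{-d/2}\text{ for all }i\in I\bigr)\le q_0^{\#I}.$$
*With the constants belonging to $\sigma=0$, one $r_0$ serves for all sufficiently small $\sigma$.*

*Proof.* Put $\vartheta=C_*R^{-d/2}$, and let $g_i$ be the part of the series for $g$ with $n\in\hat A_i$. For $n\notin\hat A_i$ we have $\operatorname{dist}(n,A_i)\ge(r_i+|n-z_i|)/3$. So (2.2) gives
$$\|g-g_i\|_{L_\infty(A_i)}\le\Gamma_i:=C\sum_nY_n(r_i+|n-z_i|)^{-d-4}.$$
If $\mathfrak c_0(A_i;\sigma g)>\vartheta$, then one of the following events occurs:
$$E_i=\{\mathfrak c_{1/r_i}(A_i;\sigma g_i)>\vartheta\},\qquad E_i'=\{\sigma\Gamma_i>1/r_i\}.$$

For $I'\subset I$ we have $\sum_{i\in I'}r_i^2\Gamma_i\le\sum_nc_nY_n$, where $c_n=C\sum_{i\in I'}r_i^{-1}\langle n-z_i\rangle^{-d-1}$. Radii belonging to the same center differ by factors of at least $4R$. Hence $c_n\le C$ and $\sum_nc_n\le C\#I'$. Since $\log\mathbb Ee^{tY_n}\le Ct$ for bounded $t\ge0$,
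$$\mathbb P\Bigl(\bigcap_{i\in I'}E_i'\Bigr)\le e^{-r_0\#I'}\prod_n\mathbb Ee^{\sigma c_nY_n}\le e^{-(r_0-C)\#I'}.$$

The $E_i$ are independent, and $E_i\subset E_i'\cup\{\mathfrak c_{2/r_i}(A_i;\sigma g)>\vartheta\}$. By Lemma 5 and stationarity, we can choose $r_0$ so that both $\mathbb P(E_i)$ and $e^{-(r_0-C)}$ are at most $(q_0/2)^2$. By the Cauchy–Schwarz inequality, each event $\bigcap_{I'}E_i'\cap\bigcap_{I\setminus I'}E_i$ then has probability at most $(q_0/2)^{\#I}$. Summing over $I'$ proves the claim. ∎

### 3.3. Decay along spanning trees

**Theorem 7.** *Let Assumption 1 hold, and let $\sigma>0$, $0<\beta<d$ and $1\le p<\infty$. For finite nonempty $Z\subset\mathbb Z^d$ there are random variables $\Theta_Z$ with*
$$\|\Theta_Z\|_p\le C^{\#Z}\tau(Z)^{-\beta}$$
*such that the following holds almost surely. Whenever $Z=\{z_1,\dots,z_k\}$, each $h_l$ vanishes outside $Q_{z_l}$, and $\sum_l|h_l|\le1/3$,*
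$$\bigl|D^ku(b)[h_1,\dots,h_k]\bigr|_U\le\Theta_Z\,|u|_{Q_Z}.$$
*The constant $C$ is independent of the convex domain $U$ and remains bounded as $\sigma\to0$.*

*Proof.* Choose $R\ge R_0$ so large that $\vartheta=C_*R^{-d/2}$ and $L=16R$ satisfy $16\vartheta^2\le L^{-\beta}$. Take $r_0$ from Lemma 6 with $q_0=(2\vartheta)^{2p}$, and put $r_\ell=r_0L^\ell$. These choices can be made uniformly for small $\sigma$.

Fix a minimizing tree of $Z$. For $\ell\ge1$, deleting its edges longer than $r_\ell$ leaves $N_\ell$ components, called $\ell$-clusters. By minimality, distinct $\ell$-clusters are at distance greater than $r_\ell$. Let $\ell_*$ be the number of $\ell\ge1$ with $N_\ell\ge2$, and let
$$\mathcal N=\sum_{\ell\ge1}(N_\ell-1)=\sum_e\#\{\ell\ge1:r_\ell<|e|\},$$
where $e$ runs over the edges. Then $\ell_*\le\mathcal N$ and $\tau(Z)\le(2r_1)^{\#Z}L^{\mathcal N}$.

For each $\ell\le\ell_*$ and each $\ell$-cluster of diameter at most $r_{\ell-1}$, choose a point $z$ of the cluster and take the annulus $A(z,4r_{\ell-1})$. It misses $Q_Z$ and has points of $Z$ on both sides. Its enlargement is $B(z,r_\ell/2)\setminus B(z,2r_{\ell-1})$.

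The enlargements are disjoint. On one level this follows from the distance between clusters. An enlargement of lower level lies within $r_{\ell-1}/2$ of a point of $Z$, and the distance of that point from $z$ is at most $r_{\ell-1}$ or greater than $r_\ell$.

The number of $\ell$-clusters of diameter greater than $r_{\ell-1}$ is at most $\sum_{|e|\le r_\ell}|e|/r_{\ell-1}$. Summed over $\ell$, this is at most $2L\#Z$. The number $m$ of annuli therefore satisfies
$$\mathcal N+\ell_*-2L\#Z\le m\le2\mathcal N.$$

Call an annulus bad if $\mathfrak c_0(A;\sigma g)>\vartheta$, and let $m'$ be the number of bad annuli. Apply Lemma 4 to the others. At most two annuli of each level separate two given points, so the derivative bound holds with
$$\Theta_Z=(\#Z)^2(2\vartheta)^{2(m-m'-\ell_*)}.$$
Summing over the possible sets of bad annuli and using Lemma 6 gives $\mathbb E(2\vartheta)^{-2pm'}\le2^m\le4^{\mathcal N}$. Thus
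$$\|\Theta_Z\|_p\le(\#Z)^2(2\vartheta)^{-4L\#Z}(16\vartheta^2)^{\mathcal N}\le C^{\#Z}\tau(Z)^{-\beta}.\qquad∎$$

## 4. Sparsity and ranks

### 4.1. Sparsity in localized variables

Put $\rho_{n,m}=m^\alpha$. For a multi-index $\mu\ne0$, let $X_\mu=\{n:\mu_{n,m}\ne0\text{ for some }m\}$.

**Proposition 8.** *For $0<s<d$ and $\delta>0$ there is $C$, bounded as $\sigma\to0$, such that for all $k\ge1$,*
$$\sum_{|\mu|=k}\tau_*(X_\mu)^s\rho^{2\mu}\,\mathbb E\|t_\mu\|_V^2\le(C\sigma)^{2k}J^\delta.$$

*Proof.* Let $\mathbf k=(k_n)_{n\in\mathbb Z^d}$ be nonnegative integers with sum $k$. Let $n_1,\dots,n_k$ list each $n$ exactly $k_n$ times, and put $X=\{n_1,\dots,n_k\}$. Define $S_{\mathbf k}^2=\sum\rho^{2\mu}|t_\mu|_U^2$, where the sum is over all $\mu$ with $\sum_m\mu_{n,m}=k_n$ for every $n$.

For $|w_{n,m}|=1$, let $h_n=\sigma\sum_{m\le m_0}w_{n,m}m^\alpha\psi_m(\cdot-n)$. Summing over the same $\mu$, restricted to $m\le m_0$, we have
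$$\sum\rho^\mu w^\mu t_\mu=\frac{D^ku(b)[h_{n_1},\dots,h_{n_k}]}{\prod_nk_n!}.$$
Split each argument as $h_{n_l}=\sum_{z_l\in\mathcal Z}1_{Q_{z_l}}h_{n_l}$ on $U$. Given $K$, we use (2.1) with exponent $K+d+1$. For a large constant $C$, it shows that the moduli of the functions
$$\frac{\langle z_l-n_l\rangle^K}{C\sigma k_{n_l}}\,1_{Q_{z_l}}h_{n_l},\qquad l=1,\dots,k,$$
sum to at most $1/3$. Apply Theorem 7 to these functions and use $\prod_nk_n^{k_n}/k_n!\le e^k$. Parseval's identity in $w$, followed by $m_0\to\infty$, gives
$$S_{\mathbf k}\le(C\sigma)^k\sum_{z_1,\dots,z_k\in\mathcal Z}\Theta_Z\,|u|_{Q_Z}\prod_l\langle z_l-n_l\rangle^{-K},\qquad Z=\{z_1,\dots,z_k\}.\tag{4.1}$$

We now fix the exponents. Choose $\beta<d$ with $2\beta-s>d$. Choose $r>2$ with $1-2/r<\delta$, define $p$ by $1/r+2/p=1/2$, and let $K=K_0s/2+d+1$. Put $e_z=\|a_{\min}^{-1/2}\|_p^2\,\bigl\||u|_{Q_z}\bigr\|_r^2$. Hölder's inequality and (2.4) give
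$$\sum_{z\in\mathcal Z}e_z\le\|a_{\min}^{-1/2}\|_p^2\,(\#\mathcal Z)^{1-2/r}\,\bigl\||u|_U\bigr\|_r^2\le CJ^\delta.$$

Write $F(Z)=\tau(Z)^{s-2\beta}\sum_{z\in Z}e_z$ and $\varphi_Z(n)=\sum_{z\in Z}\langle z-n\rangle^{-d-1}$. We apply Minkowski's and Hölder's inequalities to (4.1), then Lemma 3(ii), and finally the Cauchy–Schwarz inequality:
$$\begin{aligned}\tau_*(X)^s\,\mathbb E\bigl[a_{\min}^{-1}S_{\mathbf k}^2\bigr]&\le(C\sigma)^{2k}\Bigl(\sum_{z_1,\dots,z_k}F(Z)^{1/2}\prod_l\langle z_l-n_l\rangle^{-d-1}\Bigr)^2\\&\le(C\sigma)^{2k}\sum_{Z\subset\mathcal Z,\ \#Z\le k}F(Z)\prod_n\varphi_Z(n)^{k_n}.\end{aligned}$$
With $C_0=\sum_n\langle n\rangle^{-d-1}$ we have $\varphi_Z\le C_0$ and $\sum_n\varphi_Z(n)\le C_0k$. Hence
$$\sum_{\mathbf k}\prod_n\varphi_Z(n)^{k_n}\le(2C_0)^k\prod_n\Bigl(1-\frac{\varphi_Z(n)}{2C_0}\Bigr)^{-1}\le(2eC_0)^k.$$
Lemma 3(i) gives $\sum_{\#Z\le k}F(Z)\le C^k\sum_ze_z$, and the claim follows from (2.4). ∎

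**Theorem 9.** *Let Assumption 1 hold, and let $\sigma,\delta>0$. There are $C$ and $\gamma$ such that for all $\lambda,\varepsilon\in(0,1]$ there is an index set $\Lambda$, independent of $f$, with*
$$\mathbb E\Bigl\|u-\sum_{\nu\in\Lambda}u_\nu H_\nu(\xi)\Bigr\|_V^2\le\varepsilon^2,\qquad\#\Lambda\le\sum_{\nu\in\Lambda}\prod_j(1+\nu_j)\le CJ^{1+\delta}\varepsilon^{-\gamma}.$$
*For each $q>\max\{2,1/\alpha\}$ one can take $\gamma=q$ if $\sigma$ is sufficiently small, depending on $q$ and $\delta$ but not on $\lambda$ or $\varepsilon$.*

*Proof.* Fix such a $q$, and choose $s<d$ with $sq/2>d$. For $M\ge1$, define $\omega_0=1$ and
$$\omega_\nu=\tau_*(X_\nu)^{s/2}\prod_{j\in\operatorname{supp}\nu}M\rho_j\nu_j.$$
Grouping multi-indices by $X_\nu$ gives
$$\sum_{\nu\ne0}\omega_\nu^{-q}\prod_j(1+\nu_j)=\sum_X\tau_*(X)^{-sq/2}\,d_M^{\#X},\qquad d_M=\prod_m\Bigl(1+\sum_{i\ge1}\frac{1+i}{(Mm^\alpha i)^q}\Bigr)-1.$$
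By the choice of $q$, we have $d_M\to0$ as $M\to\infty$. By Lemma 3(i), we can fix $M$, independently of $\sigma$, so that the sum is at most $CJ$. For $T\ge1$, the set $\Lambda=\{\nu:\omega_\nu\le T\}$ then satisfies
$$\sum_{\nu\in\Lambda}\prod_j(1+\nu_j)\le CJT^q.\tag{4.2}$$

Let $c'=\frac12(C\sigma)^{-2}$, with $C$ from Proposition 8. Multiply that estimate by $(c')^k$ and sum over $k$. In (2.5), keep for each $\nu$ only the term with $\mu_j=\min\{\nu_j,2\}$. For this $\mu$,
$$\frac{\nu!}{(\nu-\mu)!\,\mu!^2}\ge\prod_{j\in\operatorname{supp}\nu}\frac{\nu_j^2}8.$$
With $c''=\min\{c',c'^2\}/(8M^2)$, we obtain
$$\sum_{\nu\ne0}(c'')^{\#\operatorname{supp}\nu}\,\omega_\nu^2\|u_\nu\|_V^2\le J^\delta.$$

Choose $t\in(0,1]$ with $(c'')^t(1+c_\sigma)^{1-t}\ge1$. For small $\sigma$ we have $c''\ge1$ and take $t=1$. Hölder's inequality and Lemma 2 give
$$\sum_{\nu\ne0}\omega_\nu^{2t}\|u_\nu\|_V^2\le J^{\delta t}\bigl(4\,\mathbb Ea_{\min}^{-2}\bigr)^{1-t}\le CJ^{2\delta t},$$
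where (2.4) is applied after $t$ has been fixed. The truncation error is thus at most $C(J^\delta/T)^t$. Take $T=CJ^\delta\varepsilon^{-1/t}$ in (4.2), and replace $\delta$ by $\delta/q$ throughout. This proves the theorem with $\gamma=q/t$. ∎

### 4.2. Ranks in arbitrary expansions

**Theorem 10.** *Let $D\subset\mathbb R^d$ be bounded and convex with $d\ge2$, let Assumption 1 hold, and let $\sigma,\delta>0$. There are $C$ and $\gamma$ such that for all $\lambda,\varepsilon\in(0,1]$, all $f$ with $\|f\|_{V'}=1$, and every expansion (1.2), there is a function*
$$v(y)=\sum_{i=1}^rv_i\prod_je^{c_{ij}y_j}\qquad\text{with}\qquad\|u-v\|_{\mathcal V}\le\varepsilon,\qquad r\le CJ^{1+\delta}\varepsilon^{-\gamma}.\tag{4.3}$$
*Here $v_i\in V$, and only finitely many of the real numbers $c_{ij}$ are nonzero. The exponent $\gamma$ is that of Theorem 9.*

*Proof.* The map $c\mapsto\exp(c\cdot\xi-|c|^2/2)$ is smooth with values in $L_2$, and its derivative $\partial_c^\nu$ at zero is $\sqrt{\nu!}\,H_\nu(\xi)$. This derivative is a limit of difference quotients with $\prod_j(1+\nu_j)$ nodes, a device familiar from border ranks [11]. Theorem 9 therefore gives an approximation $\tilde v=\sum_{i\le r}\tilde v_i\exp(\tilde c_i\cdot\xi)$ with error at most $\varepsilon/2$ and with $r$ as claimed.

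For $x\in D$, the sequences $(\theta_j(x))_j$ and $(\psi_m(x/\lambda-n))_{n,m}$ have the same Gram kernel. Let $O:\ell_2(\mathbb N)\to\ell_2(\mathcal I)$ be the partial isometry between their closed spans that maps the former to the latter. Take a standard Gaussian sequence $\xi'$ independent of $y$, and define $\xi$ by
$$c\cdot\xi=(O^*c)\cdot y+(c-OO^*c)\cdot\xi'.$$
Then $\xi$ is standard Gaussian and generates the same field on $D$ as $y$. Since $u$ is a function of $y$, the conditional expectation $\mathbb E[\tilde v\mid y]$ also has error at most $\varepsilon/2$. Its terms are constant multiples of $\tilde v_i\exp(O^*\tilde c_i\cdot y)$. Finally, approximate each $O^*\tilde c_i$ in $\ell_2$ by a finitely supported sequence. ∎

Every matricization of (4.3) has rank at most $r$. For Matérn fields, the total size of the representation is polynomial as well.

**Corollary 11.** *Let $g$ be a Matérn field, let (1.2) be its Karhunen–Loève expansion, and let $f\in L_2(D)$. For some $M\le C_f(J/\varepsilon)^C$, the function (4.3) can be chosen to depend only on $y_1,\dots,y_M$, with all $v_i$ in the span of the first $M$ Dirichlet eigenfunctions of the Laplacian on $D$. It is then specified by $2rM$ real numbers.*

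*Proof.* The orthogonal projection $P$ of $\mathcal V$ onto such functions preserves the form (4.3). So it suffices to show that $\|u-Pu\|_{\mathcal V}\le C_fJ^CM^{-c}$.

We work on $D$, with $b=\sigma g(\cdot/\lambda)$, $b_M=\mathbb E[b\mid y_1,\dots,y_M]$ and $0<t<\min\{\eta,1\}$. All moments of $\|b\|_{C^t}$ and $\exp\|b\|_{L_\infty}$ grow at most polynomially in $J$. By Jensen's inequality, the same holds for $b_M$. Comparing the optimal Karhunen–Loève truncation with piecewise constant approximation gives $\mathbb E\|b-b_M\|_{L_2}^2\le CJ^CM^{-2t/d}$. Interpolation between $L_2$ and $C^t$ then gives $\mathbb E\|b-b_M\|_{L_\infty}^4\le CJ^CM^{-c}$.

Extension and mollification of $b_M$ yield $\tilde b$ with
$$\|b_M-\tilde b\|_{L_\infty}+M^{-1/d}\|\nabla\tilde b\|_{L_\infty}\le CM^{-t/d}\|b_M\|_{C^t},\qquad\|\tilde b\|_{L_\infty}\le\|b_M\|_{L_\infty}.$$
The solution $\tilde u=u(\tilde b)$ satisfies $\|u-\tilde u\|_V\le e^{3(\|b\|_{L_\infty}+\|\tilde b\|_{L_\infty})}\|b-\tilde b\|_{L_\infty}$ and $-\Delta\tilde u=e^{-\tilde b}f+\nabla\tilde b\cdot\nabla\tilde u$. By Weyl's law, $\|\tilde u-P\tilde u\|_V\le CM^{-1/d}\|\Delta\tilde u\|_{L_2}$. Hölder's inequality completes the proof. ∎

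*Remark 12.* Declare any finite set of the $\xi_j$ dominant, and replace these variables by any orthogonal transform of them, such as a discrete cosine transform. Taking difference quotients only in the dominant variables gives an approximation in the hybrid format of [7], with Hermite polynomials in the tail. Its ranks and its number of tail multi-indices both obey the bound in (4.3).

## 5. Lower bounds

In this section $g$ is a Matérn field, so $\kappa$ is positive and decays exponentially. We work on $U$ and rescale the $\theta_j$ accordingly.

### 5.1. Delocalization of Karhunen–Loève functions

**Lemma 13.** *Let $s=\eta+d/2$. If $B(z,\rho)\subset U$ with $\rho\ge1$, every Karhunen–Loève function satisfies $|\theta_j(z)|\le C\rho^{-\eta/(8s)}$.*

*Proof.* Write $\theta_j=\sqrt\mu\,\varphi$, where $\varphi$ is a normalized eigenfunction with eigenvalue $\mu$. Extend it to $\mathbb R^d$ as $\theta=\mu^{-1/2}\kappa*(1_U\varphi)$. Plancherel's identity gives $\|\theta\|_{H^s}^2=C\mu^{-1}\int_U\varphi\,\kappa*(1_U\varphi)=C$. Also $\kappa*(1_U\theta)=\mu\theta$.

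Let $\chi$ be a smooth cutoff at scale $\rho$, supported in $B(z,\rho)$, with $\chi(z)=1$. Then $w=\chi\theta$ satisfies $\|w\|_{H^s}\le C$ and
$$\|\kappa*w-\mu w\|_{L_2}=\bigl\|\kappa*(\chi1_U\theta)-\chi\cdot\kappa*(1_U\theta)\bigr\|_{L_2}\le C/\rho,$$
because $\int|x|\kappa(x)\,dx<\infty$.

Put $\Xi=\rho^{1/(8s)}$. We bound $|w(z)|\le C\int|\hat w|$ by applying the Cauchy–Schwarz inequality on three sets.

- The set $|\omega|>\Xi$ contributes at most $C\Xi^{-\eta}$.
- The part of $|\omega|\le\Xi$ where $|\hat\kappa-\mu|\ge\rho^{-1/2}$ contributes at most $C\Xi^{d/2}\rho^{-1/2}$.
- On $|\omega|\le\Xi$, the derivative of $\hat\kappa$ with respect to $|\omega|^2$ has modulus at least $c\,\Xi^{-2s-2}$. The remaining set therefore has measure at most $C\Xi^{d+2s}\rho^{-1/2}$ and contributes at most $C\Xi^{d/2+s}\rho^{-1/4}$.

Each contribution is at most $C\Xi^{-\eta}$. ∎

### 5.2. A family of test functionals

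Fix a real $\varphi\in C_c^\infty(D)$ with $\|\varphi\|_V\le1$, and transfer it to $U$. Below, $z$ ranges over the cells meeting its support. For small $\lambda$, their distance from $\partial U$ is at least $c_\varphi/\lambda$. The numbers $p_z=\|\nabla\varphi\|_{L_2(Q_z)}^2$ satisfy $\sum_zp_z\le1$ and $p_z\le C_\varphi/J$. For $v\in\mathcal V$, define
$$\Phi_v(t)=\sum_z\mathbb E\Bigl[W_{t,z}\int_{Q_z}\nabla v\cdot\nabla\varphi\Bigr],\qquad W_{t,z}=e^{tg(z)-t^2/2}.$$
Then $|\Phi_v(t)|\le e^{t^2/2}\|v\|_{\mathcal V}$. The weight $W_{t,z}$ favors large conductivity near $z$, which forces $\nabla u$ to be small there.

**Lemma 14.** *There are $c_0,c_1,C_1>0$, depending only on $d,\eta,\sigma$, and a choice of $\varphi$ independent of $\lambda$, with the following property. For each $T$ and all sufficiently small $\lambda$,*
$$\Phi_u(0)\ge c_0,\qquad|\Phi_u(t)|\le C_1e^{-c_1t}\quad\text{for }\sqrt d\le t\le T.$$

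*Proof.* Let $v_f$ be the Riesz representative of $f$ in $V$. We have $1=(u,v_f)_U$ and $|u|_U^2=\int\nabla u\cdot\nabla v_f$. Since $\mathbb Ea^{\pm1}=e^{\sigma^2/2}$, the Cauchy–Schwarz inequality gives
$$e^{-\sigma^2/2}\le\mathbb E|u|_U^2=\int\nabla\mathbb Eu\cdot\nabla v_f\le e^{\sigma^2/2},\qquad\|\mathbb Eu\|_V\le e^{\sigma^2/2}.$$
Choose $\varphi$ with $\|\varphi-v_f\|_V\le\frac12e^{-\sigma^2}$. Then $\Phi_u(0)\ge c_0:=\frac12e^{-\sigma^2/2}$.

By the Cameron–Martin formula, $\mathbb E[W_{t,z}u]=\mathbb Eu_{t,z}$, where $u_{t,z}$ is the solution for the coefficient $a_t=ae^{\sigma t\kappa(\cdot-z)}\ge a$. This solution minimizes
$$v\mapsto|v-u|_U^2+\int(a_t-a)|\nabla v|^2,$$
which differs from $\int a_t|\nabla v|^2-2f(v)$ by a constant.

For small $\lambda$, the ball $B=B(z,2t)$ lies in $U$. We use the competitor $\tilde u=u-\chi(u-u_B)$, where $u_B$ is the average over $B$ and $\chi$ is a cutoff supported in $B$ and equal to one on $B(z,t)$. Put
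$$M_z=\exp\bigl(\sigma\|g\|_{L_\infty(B)}\bigr),\qquad\mathcal E_z=\int\langle x-z\rangle^{-d-1}a|\nabla u|^2\,dx.$$
Poincaré's inequality gives $|\tilde u-u|_U^2\le CM_z^2t^{d+1}\mathcal E_z$. The gradient of $\tilde u$ vanishes on $B(z,t)$, and outside this ball $a_t-a\le C\langle x-z\rangle^{-d-1}a$. With $\kappa_0=\inf_{Q_0}\kappa>0$, we conclude that
$$(e^{\sigma\kappa_0t}-1)\|\nabla u_{t,z}\|_{L_2(Q_z)}^2\le CM_z^3t^{d+1}\mathcal E_z.$$
By (2.3) and the Cauchy–Schwarz inequality, $(\mathbb E\|\nabla u_{t,z}\|_{L_2(Q_z)})^2\le Ct^{2d+1}e^{-\sigma\kappa_0t}\,\mathbb E\mathcal E_z$. Since $\sum_z\mathbb E\mathcal E_z\le C$ and $\sum_zp_z\le1$, the claim follows. ∎

### 5.3. Numbers of terms and ranks

**Theorem 15.** *Let $g$ be a Matérn field and $\sigma>0$. There are $c,\varepsilon_0>0$, depending only on $d,\eta,\sigma$, with the following property. Fix $f$ with $\|f\|_{V'}=1$, $\varepsilon\in(0,\varepsilon_0]$ and $\delta>0$. Then for all sufficiently small $\lambda$, every $v\in\mathcal V$ with $\|u-v\|_{\mathcal V}\le\varepsilon$ satisfies the following.*

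(i) *Let $y$ be the Karhunen–Loève variables, and let $\mathcal P\subset\mathbb N$ be any set with $\#\mathcal P\le J^{1-\delta}$, possibly empty. The Hermite expansion of $v$ has at least $J^{c\sqrt{\log(1/\varepsilon)}}$ nonzero terms with $\nu\in\{0,1\}^{\mathbb N}$ and $\operatorname{supp}\nu\cap\mathcal P=\emptyset$.*

(ii) *In any expansion, if $v=\sum_{i=1}^rv_iF_i(y)$ with $v_i\in V$ and scalar $F_i\in L_2$, then $r\ge J^{1-\delta}$.*

*Proof.* By (2.4), $\|v\|_{\mathcal V}\le J^{o(1)}$ as $\lambda\to0$. Choose $C_2\ge\sqrt d$ so that for every $k\ge1$, the number $T=C_2k$ satisfies $C_1e^{-c_1T}\le6^{-k}c_0/8$. Call $k$ admissible if also $\varepsilon e^{2T^2}\le6^{-k}c_0/8$. If $\varepsilon_0$ is small, then $k=1$ is admissible, and so is some $k\ge c\sqrt{\log(1/\varepsilon)}$. For admissible $k$ and small $\lambda$, Lemma 14 gives
$$\Phi_v(0)\ge\tfrac78c_0,\qquad|\Phi_v(t)|\le\tfrac14\,6^{-k}c_0\quad\text{for }t\in[T,2T].\tag{5.1}$$

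(i) By Lemma 13, $\bar\theta:=\sup_{j,z}|\theta_j(z)|\le C_fJ^{-\beta}$, where $\beta=\eta/(8sd)$ and $s=\eta+d/2$. The Hermite coefficients of $W_{t,z}$ are $t^{|\nu|}\theta(z)^\nu/\sqrt{\nu!}$. So the part $v_\Gamma$ of $v$ with indices in a set $\Gamma$ satisfies
$$|\Phi_{v_\Gamma}(t)|^2\le\|v\|_{\mathcal V}^2\sum_zp_z\sum_{\nu\in\Gamma}\frac{t^{2|\nu|}\theta(z)^{2\nu}}{\nu!}.\tag{5.2}$$
The inner sum is $e^{t^2}$ times the probability that independent Poisson variables with means $t^2\theta_j(z)^2$ form an element of $\Gamma$.

Divide the indices of nonzero terms of $v$ into three classes. Among those described in (i), let $\Gamma_1$ contain the ones with $|\nu|<k$ and $\Gamma_2$ the ones with $|\nu|\ge k$. Let $\Gamma_3$ contain all other indices.

An index in $\Gamma_3$ has an entry at least two or a nonzero entry in $\mathcal P$. The Gram matrix $\kappa(z-z')$ of the variables $g(z)$ has bounded row sums, so $\sum_z\theta_j(z)^2=\sum_z|\mathbb E\,y_jg(z)|^2\le C$. Thus (5.2) gives
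$$|\Phi_{v_{\Gamma_3}}(t)|^2\le\|v\|_{\mathcal V}^2\,e^{t^2}\bigl(t^4\bar\theta^2+C_ft^2\#\mathcal P/J\bigr).$$
This tends to zero with $\lambda$, uniformly for $t\le2T$.

The function $\Phi_{v_{\Gamma_1}}$ is a polynomial of degree less than $k$, with value $\Phi_v(0)$ at zero. By the extremal property of Chebyshev polynomials, its modulus is at least $6^{-k}\Phi_v(0)$ at some $t\in[T,2T]$. At this point, (5.1) forces $|\Phi_{v_{\Gamma_2}}(t)|\ge6^{-k}c_0/2$ for small $\lambda$. Once $2T\bar\theta\le1$, (5.2) yields
$$\bigl(6^{-k}c_0/2\bigr)^2\le\|v\|_{\mathcal V}^2\,\#\Gamma_2\,(2T\bar\theta)^{2k}.$$
Hence $\#\Gamma_2\ge J^{2\beta k-o(1)}\ge J^{\beta k}$ for small $\lambda$.

(ii) Take $k=1$, and assume without loss of generality that the $F_i$ are orthonormal. The variables $W_{T,z}-1$ have Gram matrix $e^{T^2\kappa(z-z')}-1$, which has bounded row sums. Thus $\sum_z|\mathbb E\,F_i(W_{T,z}-1)|^2\le C$ for each $i$. By (5.1),
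$$\frac{c_0^2}4\le|\Phi_v(T)-\Phi_v(0)|^2\le\|v\|_{\mathcal V}^2\sum_{i,z}p_z\,|\mathbb E\,F_i(W_{T,z}-1)|^2\le C_f\|v\|_{\mathcal V}^2\,\frac rJ.$$
Therefore $r\ge J^{1-o(1)}$. ∎

*Remark 16.* The terms counted in (i) have distinct supports, so they lie in distinct components of the ANOVA decomposition. The lower bound therefore applies to every product orthonormal basis whose univariate factors include the constant function. Taking $\mathcal P$ to be the set of dominant variables gives the statement on the hybrid format made in Section 1, whatever its ranks.

## 6. Conclusion

For lognormal Matérn coefficients on convex domains, the rank needed for a fixed small mean square error is $J^{1+o(1)}$ in every expansion, and it is bounded polynomially in $J$ and $1/\varepsilon$ together. Sparse polynomials in the Karhunen–Loève variables admit no such bound. Since they are efficient in localized variables, the advantage of tensors established here is that their ranks stay small whichever expansion is used.

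Several questions remain open. For large variance, the exponent $\gamma$ comes from a compactness argument and is not explicit. We do not know whether the exponent $\sqrt{\log(1/\varepsilon)}$ in Theorem 15 is sharp. The results concern approximability, and do not show that an adaptive solver of the type in [7] attains these ranks.

## References

1. B. K. Alpert, *A class of bases in $L^2$ for the sparse representation of integral operators*, SIAM J. Math. Anal. 24 (1993), 246–262.
2. M. Avellaneda and F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math. 40 (1987), 803–847.
3. M. Bachmayr and A. Cohen, *Kolmogorov widths and low-rank approximations of parametric elliptic PDEs*, Math. Comp. 86 (2017), 701–724.
4. M. Bachmayr, A. Cohen and W. Dahmen, *Parametric PDEs: sparse or low-rank approximations?*, IMA J. Numer. Anal. 38 (2018), 1661–1708.
5. M. Bachmayr, A. Cohen, R. DeVore and G. Migliorati, *Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients*, ESAIM Math. Model. Numer. Anal. 51 (2017), 341–363.
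6. M. Bachmayr, A. Cohen and G. Migliorati, *Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients*, J. Fourier Anal. Appl. 24 (2018), 621–649.
7. M. Bachmayr and H. Yang, *Sparse and low-rank approximations of parametric elliptic PDEs: the best of both worlds*, arXiv:2506.19584.
8. P. Bella, B. Fehrman and F. Otto, *A Liouville theorem for elliptic systems with degenerate ergodic coefficients*, Ann. Appl. Probab. 28 (2018), 1379–1422; lemmas numbered as in arXiv:1605.00687.
9. J. Bourgain, *On a homogenization problem*, J. Stat. Phys. 172 (2018), 314–320.
10. N. Clozeau, A. Gloria and S. Qi, *Quantitative homogenization for log-normal coefficients*, arXiv:2403.00168.
11. V. de Silva and L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl. 30 (2008), 1084–1127.
12. S. Dolgov, B. N. Khoromskij, A. Litvinenko and H. G. Matthies, *Polynomial chaos expansion of random coefficients and the solution of stochastic partial differential equations in the tensor train format*, SIAM/ASA J. Uncertain. Quantif. 3 (2015), 1109–1135.
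13. M. Duerinckx and A. Gloria, *Analyticity of homogenized coefficients under Bernoulli perturbations and the Clausius–Mossotti formulas*, Arch. Ration. Mech. Anal. 220 (2016), 297–361.
14. D. Dũng, V. K. Nguyen, C. Schwab and J. Zech, *Analyticity and sparsity in uncertainty quantification for PDEs with Gaussian random field inputs*, Lecture Notes in Math. 2334, Springer, 2023.
15. M. Eigel, M. Marschall, M. Pfeffer and R. Schneider, *Adaptive stochastic Galerkin FEM for lognormal coefficients in hierarchical tensor representations*, Numer. Math. 145 (2020), 655–692.
16. M. Eigel, P. Trunschke and D. Wrischnig, *Multilevel sparse tensor approximation for high-dimensional parametric PDEs*, arXiv:2603.15284.
17. C. Garban, G. Pete and O. Schramm, *The Fourier spectrum of critical percolation*, Acta Math. 205 (2010), 19–104.
18. J. Glimm and A. Jaffe, *Quantum physics: a functional integral point of view*, 2nd ed., Springer, 1987.
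19. V. V. Jikov, S. M. Kozlov and O. A. Oleinik, *Homogenization of differential operators and integral functionals*, Springer, 1994.
20. D. Marahrens and F. Otto, *Annealed estimates on the Green function*, Probab. Theory Related Fields 163 (2015), 527–573.
21. P. Trunschke, A. Nouy and M. Eigel, *Weighted sparsity and sparse tensor networks for least squares approximation*, arXiv:2310.08942.
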